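# THE COST OF THE HORIZON IN NONPARAMETRIC TIME SERIES PREDICTION WITHOUT MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary series $(\mathbf X_t,Y_t)$ takes values in $[0,1]^d\times\mathbf R$, and $Y_{n+m}$ is to be predicted from the covariates up to time $n+m$ and the responses up to time $n$, where $1\le m\le n$. We keep the regularity conditions of Truong and Stone (1987), including bounded densities for pairs of covariates, and remove their mixing condition. If the conditional mean is bounded and Lipschitz and a conditional moment of order $\nu>2$ is bounded, the minimax excess mean square error over the conditional mean has exact order $n^{-2/(2+d)}+(m/n)^\kappa$, where
$$\kappa=\min\Big\{\frac{\nu}{\nu+2},\ \frac{d+2}{2d+2+2d/\nu},\ \frac12+\frac1{2d}-\frac1{2\nu}\Big\}.$$
In the boundary cases $d=4/\nu$ and $d=\nu$ only the exponent is determined. For a bounded Lipschitz conditional median, near which the conditional density is bounded above and below, the minimax excess absolute error has exact order $\{(m+m_n)/n\}^{1/2}$. Here $m_n$ is $1$, $\log 2n$ or $n^{(d-2)/(d+2)}$ according as $d=1$, $d=2$ or $d\ge3$.

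**Keywords.** Minimax lower bounds, multistep prediction, conditional medians, stationary series, rates of convergence.

## 1. INTRODUCTION

Suppose that the value $Z_{t+m}$ of a stationary series is to be forecast from $Z_{t-d+1},\dots,Z_t$. On writing $\mathbf X_t=(Z_{t-d+1},\dots,Z_t)$ and $Y_t=Z_{t+m}$, this becomes a regression problem in which each response is revealed $m$ steps after its covariate. The same structure arises when an output $Y_t$ is driven by an input $\mathbf X_t$ and is reported late. We call $m$ the *horizon*. Among functions of $\mathbf X_t$, the best forecast $\theta(\mathbf X_t)$ is the conditional mean under squared error and the conditional median under absolute error.

Truong and Stone (1987) showed that, for Lipschitz $\theta$ and a strongly mixing series, local averages and local medians converge at the rate $n^{-r}$, $r=1/(2+d)$. Since this rate is already optimal for random samples, the room for improvement lies in the hypotheses, above all in the mixing condition.

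**Estimation vs Prediction**

Those authors name two aims for a prediction rule: to forecast accurately, and to learn how the future depends on the past. The second cannot be achieved without some restriction on dependence. If a single coin toss decides whether the series is a random sample with regression function $0$ or one with regression function $1/2$, then $\theta=1/4$, and no realization will reveal this.

The first aim is different, since it asks only for a forecast whose risk is not much larger than that of $\theta(\mathbf X_t)$. For random samples the optimal excess risk is of order $n^{-2r}$, whatever the horizon. This paper determines the optimal excess risk when the mixing condition is deleted, as a function of both $n$ and $m$.

The answer turns on an assumption that Truong and Stone introduce for technical reasons, namely that pairs of covariates have bounded densities. Without it, a horizon $m$ simply divides the sample size by $m$. With it, long horizons can cost nothing. For bounded responses and squared error, the rate $n^{-2r}$ survives exactly as long as
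$$m=O\big(n^{d^2/(d+2)^2}\big).$$
For absolute error and $d\ge3$, it survives exactly as long as $m=O(n^{(d-2)/(d+2)})$. On the other hand, the rate is lost even at $m=1$ for medians when $d\le2$, and for means when $d=1$ and fewer than four moments are bounded.

Earlier work is reviewed in Section 2. The results are stated in Section 3, discussed in Section 4 and proved in Section 5.

## 2. DEVELOPMENTS IN PREDICTION WITHOUT MIXING

Optimal rates for random samples are due to Stone (1980, 1982). Kernel methods under strong mixing have been studied by Robinson (1983), Truong and Stone (1987, 1992), Hansen (2008), Kong, Linton and Xia (2010) and Lovas and Tukora (2026), among many others. Under ergodicity alone there are consistency theorems without rates; see Biau, Bleakley, Györfi and Ottucsák (2010) and Morvai and Weiss (2011).

Han, Jana and Wu (2023) and Han, Jiang and Wu (2024) found optimal one-step prediction rates without mixing for Markov, hidden Markov and renewal models under logarithmic loss. They stress the contrast between estimation and prediction. Like them, we use stationarity to turn a bound on cumulative loss into a bound for a single forecast.

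The closest nonparametric results concern arbitrary bounded sequences. Rakhlin and Sridharan (2014) showed that the average squared error regret against Lipschitz functions is, up to logarithms, $n^{-2/3}$ for $d=1$ and $n^{-1/d}$ for $d\ge2$; see also Gaillard and Gerchinovitz (2015). In that setting a horizon $m$ replaces $n$ by $n/m$ (Weinberger and Ordentlich, 2002; Korotin, V'yugin and Burnaev, 2018). When $\theta$ is the true regression function, the responses are bounded and $m=1$, the rate $n^{-2r}$ follows readily from exponential weighting over a net, in the manner of Yang and Barron (1999). No novelty is claimed for that case. Together with subsampling it gives the bound $(m/n)^{2r}$, which Theorem 1 improves whenever $m\to\infty$ and $m/n\to0$.

Several other ideas are borrowed. The upper bound for means follows Rakhlin and Sridharan in combining minimax duality, a negative quadratic term and chaining. The exponent $\nu/(\nu+2)$ occurs in the work of Audibert (2009) on aggregating finitely many functions from a random sample. That delays are cheap when successive updates seldom overlap is known in optimization (Duchi, Jordan and McMahan, 2013). Our rule for medians is a kernel subgradient method, and the logarithm for $d=2$ comes from the matching theorem of Ajtai, Komlós and Tusnády (1984). To our knowledge, the joint rates in Theorems 1 and 2, and the examples showing that they cannot be improved, are new.

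## 3. OPTIMAL RATES OF PREDICTION

Let $C=[0,1]^d$, and let $(\mathbf X_t,Y_t)$, $t=0,\pm1,\dots$, be strictly stationary with $\mathbf X_t\in C$. Let $\theta(\mathbf x)$ be the conditional mean or the conditional median of $Y_0$ given $\mathbf X_0=\mathbf x$. The constants in the assumptions are given numerical values to lighten the notation.

ASSUMPTION 1. *$|\theta(\mathbf x)|\le1$ and $|\theta(\mathbf x)-\theta(\mathbf x')|\le\|\mathbf x-\mathbf x'\|$ for $\mathbf x,\mathbf x'\in C$.*

ASSUMPTION 2. *$\mathbf X_0$ has a density on $C$ with values in $[\frac12,2]$.*

ASSUMPTION 3. *For every $j\ge d$, the pair $(\mathbf X_0,\mathbf X_j)$ has a density on $C\times C$ with values in $[\frac12,2]$.*

Truong and Stone state their version of Assumption 3 at lag one, and use it at all lags in their Lemma 1. We exempt the lags below $d$ so that $\mathbf X_t$ may consist of $d$ consecutive values of one series. The examples behind Theorems 1 and 2 satisfy the condition at every lag $j\ge1$, so these theorems hold under either reading.

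The next condition is used for means and the last for medians.

ASSUMPTION 4. *$E(|Y_0|^\nu\mid\mathbf X_0)\le1$, where $2<\nu\le\infty$. For $\nu=\infty$ this means $|Y_0|\le1$.*

ASSUMPTION 5. *Given $\mathbf X_0=\mathbf x$, the variable $Y_0$ has a density $g(y|\mathbf x)$, and $\frac14\le g(y|\mathbf x)\le2$ whenever $|y-\theta(\mathbf x)|<\frac14$.*

Let $1\le m\le n$. A *rule* $\hat Y$ is a measurable function of $\mathbf X_1,\dots,\mathbf X_{n+m}$ and $Y_1,\dots,Y_n$. For $q=1,2$ set
$$R_q(n,m)=\inf_{\hat Y}\ \sup\ E\big[\,|Y_{n+m}-\hat Y|^q-|Y_{n+m}-\theta(\mathbf X_{n+m})|^q\,\big].$$
For $q=2$, $\theta$ is the conditional mean and the supremum is over all series satisfying Assumptions 1–4. For $q=1$, $\theta$ is the conditional median and the supremum is over all series satisfying Assumptions 1–3 and 5. The expectation is called the *excess risk*.

Write $a\lesssim b$ if $a\le cb$ for a positive constant $c$ depending only on $d$ and $\nu$, and $a\sim b$ if also $b\lesssim a$. Set $r=1/(2+d)$ and
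$$\kappa=\begin{cases}\dfrac{\nu}{\nu+2}&\text{if } d\le4/\nu,\\[2mm] \dfrac{d+2}{2d+2+2d/\nu}&\text{if } 4/\nu\le d\le\nu,\\[2mm] \dfrac12+\dfrac1{2d}-\dfrac1{2\nu}&\text{if } d\ge\nu.\end{cases}$$
In each range $\kappa$ is the smallest of the three expressions.

THEOREM 1. *If $d\ne4/\nu$ and $d\ne\nu$, then*
$$R_2(n,m)\sim n^{-2r}+(m/n)^\kappa,\qquad 1\le m\le n.$$
*If $d=4/\nu$ or $d=\nu$, the lower bound still holds, and the upper bound holds with any $\kappa'<\kappa$ in place of $\kappa$ and a constant depending on $\kappa'$.*

Thus, for $4/\nu<d<\nu$, the random sample rate is attainable if and only if $m=O(n^{d(d-4/\nu)/(d+2)^2})$. For $d=1$ and $\nu<4$ it is not attainable at any horizon. The upper bound is an existence statement: the rule comes from the minimax theorem.

For medians, set $m_n=1$ if $d=1$, $m_n=\log2n$ if $d=2$, and $m_n=n^{(d-2)/(d+2)}$ if $d\ge3$.

THEOREM 2. *For every $d\ge1$,*
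$$R_1(n,m)\sim\Big(\frac{m+m_n}{n}\Big)^{1/2},\qquad1\le m\le n.$$

Here the rule is explicit. Observe that $(m_n/n)^{1/2}$ equals $n^{-2r}$ for $d\ge3$ and is of larger order for $d\le2$.

The next result isolates the contribution of Assumption 3. Let $R_q'(n,m)$ be defined like $R_q(n,m)$, with that assumption omitted.

THEOREM 3. *For $q=1$, and for $q=2$ with $d\notin\{4/\nu,\nu\}$,*
$$R_q'(n,m)\sim R_q(\lfloor n/m\rfloor,1),\qquad 1\le m\le n.$$

Finally, the estimators of Truong and Stone do not attain these rates. Let $\hat\theta_n(\mathbf x)$ be the average or the median of $\{Y_t:1\le t\le n,\ \|\mathbf X_t-\mathbf x\|\le\delta_n\}$, taken to be $0$ if this set is empty.

THEOREM 4. *Suppose that $n\delta_n^d\to\infty$ and $m=o(n)$. There are series, one for each $n$, that satisfy Assumptions 1–5 with conditional mean and median zero, and along which the excess risk of $\hat\theta_n(\mathbf X_{n+m})$ has lower limit at least $1/48$. This holds for local averages under squared error and for local medians under absolute error.*

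## 4. DISCUSSION

The three exponents in Theorem 1 come from one family of examples. For a fraction $p$ of the time, the covariate stays for $m$ consecutive steps in a cube of side $\delta$, while the response is frozen at $\pm p^{-1/\nu}$. Each such run is over before its first response is revealed. Assumption 3 permits this as long as $p\lesssim\delta^d$. The first exponent arises when the cubes are large and the runs are rare. The second arises when $p\sim\delta^d$ and each cube has just too few runs to determine $\theta$ to within $\delta$. The third arises when $p\sim\delta^d$ and each cube has a bounded number of runs.

The examples are not ergodic, but this is inessential. Restart the series from an independent copy of itself with probability $1-\rho$ at each step. The law of $(\mathbf X_0,Y_0)$ is unchanged. The pair densities become mixtures of the old ones with the product density, so Assumption 3 persists, because the density of $\mathbf X_0$ lies in $[\frac34,\frac54]$ in all the examples. The new series has strong mixing coefficients $\alpha(k)\le\rho^k$. The expected loss of any rule is at least $\rho^{2n}$ times its old value, while that of $\theta$ is finite and unchanged. Letting $\rho\to1$ shows that the lower bounds in Theorems 1 and 2 hold over geometrically mixing series as well, when $\rho$ is unrestricted.

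Some questions remain. We have not found the exact order in the two boundary cases of Theorem 1, nor a simple rule attaining its upper bound. The upper bounds cover the case $\mathbf X_t=(Z_{t-d+1},\dots,Z_t)$, $Y_t=Z_{t+m}$ whenever the assumptions hold. The examples are not of that form, however, and the rates for that subclass may be faster. It would also be of interest to treat smoother and additive functions $\theta$.

## 5. PROOF OF THEOREMS

Put $u=m/n$. For a dyadic number $h\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal Q_h$ be the partition of $C$ into cubes of side $h$. Let $\theta_h$ be the function equal on each cube to the Lebesgue average of $\theta$ over that cube. By Assumption 1, $|\theta-\theta_h|\le\sqrt d\,h$, and the values of $\theta_h$ on two cubes with a common face differ by at most $h$.

Let $\epsilon$ be the dyadic number in $(n^{-r}/2,n^{-r}]$, and put $f=\theta_\epsilon$. A *scale* is a dyadic number in $[\epsilon,1]$. Sums over $h$ run over scales.

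**Reduction of the upper bound in Theorem 1.** Let $A$ be a large integer. Obtain $\tilde Y_t$ by truncating $Y_t$ to $[-A,A]$ and rounding towards zero to a multiple of $A^{-2}$. Then $|\tilde Y_t|\le|Y_t|$. Since $\nu>2$, we have $A\,E|Y_t-\tilde Y_t|\to0$ as $A\to\infty$, uniformly over the class. Let $\tilde{\mathbf X}_t$ be the cube of $\mathcal Q_\epsilon$ containing $\mathbf X_t$.

The rules $\psi$ that take values in $[-A,A]$ and depend only on these discretized data form a compact convex set of finite dimension. Because $E(Y_0-f(\mathbf X_0))^2-E(Y_0-\theta(\mathbf X_0))^2\le d\epsilon^2$, the excess risk of such a rule is at most
$$E\big[(\tilde Y_{n+m}-\psi)^2-(\tilde Y_{n+m}-f(\mathbf X_{n+m}))^2\big]+d\epsilon^2+2(A+1)E|Y_0-\tilde Y_0|.\tag{5.1}$$

We use the following form of the minimax theorem (Fan, 1953). If a function is convex and continuous in a variable ranging over a compact convex set, and affine in a second variable ranging over a convex set, then the minimum over the first and the supremum over the second may be interchanged. It therefore suffices to bound the Bayes value of the first term of (5.1) for each finitely supported prior on the class.

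Fix such a prior. Until the upper bound is proved, expectations include the prior, so that $\theta$ and $f$ are random. Let $\mathcal F_t$ be generated by $\tilde{\mathbf X}_s$, $1\le s\le t$, and $\tilde Y_s$, $1\le s\le t-m$. Put $\mu_t=E(\tilde Y_t|\mathcal F_t)$ and $\xi_t=\tilde Y_t-\mu_t$.

Call $\zeta=(\zeta_1,\dots,\zeta_n)$ an *innovation sequence* if each $\zeta_t$ is $\mathcal F_{t+m}$-measurable and $E(\zeta_t|\mathcal F_t)=0$. Then $E\zeta_s\zeta_t=0$ for $|s-t|\ge m$. The property is preserved when each $\zeta_t$ is multiplied by an $\mathcal F_t$-measurable factor. Set
$$\Lambda(\zeta)=\frac1n\sum_{t=1}^nE\,\zeta_tf(\mathbf X_t),\qquad D=\frac1n\sum_{t=1}^nE\operatorname{Var}(f(\mathbf X_t)|\mathcal F_t).$$

For each $t\le n$, the function defining $\mu_t$ may be applied to the last $t$ time points, and is then one of the rules $\psi$. By stationarity, the Bayes value is therefore at most
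$$\frac1n\sum_{t=1}^nE\big[2\xi_t(f(\mathbf X_t)-\mu_t)-(f(\mathbf X_t)-\mu_t)^2\big]\le2\Lambda(\xi)-D.$$
It remains to show that, uniformly in the prior and in $A$,
$$\Lambda(\xi)-\tfrac12D\lesssim n^{-2r}+u^\kappa.\tag{5.2}$$

Write $s\leftrightarrow_h t$ if $\mathbf X_s$ and $\mathbf X_t$ lie in the same cube of $\mathcal Q_h$, and put
$$v(\zeta,h)=\frac1n\sum_{|s-t|<m}E\,|\zeta_s\zeta_t|1_{\{s\leftrightarrow_ht\}},\qquad J(\zeta,h)=h^{1-d/2}\Big(\frac{v(\zeta,h)}n\Big)^{1/2}.$$

**Lemma 1.** *Let $\zeta$ be an innovation sequence and $h$ a scale. Let $g$ be any random function that is constant on each $Q\in\mathcal Q_h$ and satisfies $Eg(Q)^2\lesssim h^2$. Then $n^{-1}\sum_tE\zeta_tg(\mathbf X_t)\lesssim J(\zeta,h)$.*

**Proof.** Put $S_Q=\sum_t\zeta_t1_{\{\mathbf X_t\in Q\}}$. Its terms form an innovation sequence, so $\sum_QES_Q^2\le nv(\zeta,h)$. Also $\sum_QEg(Q)^2\lesssim h^{2-d}$. Apply the Schwarz inequality to $\sum_QEg(Q)S_Q$. ∎

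Divide $\{1,\dots,n\}$ into the *blocks* $I_j=\{t\le n:(j-1)m<t\le jm\}$, $j\ge1$. For $\delta\ge\epsilon$, let $H(\delta)$ be the smallest scale that is at least $\min\{1,2\delta\log(3/\epsilon)\}$.

**Lemma 2.** *Let $\zeta$ be an innovation sequence with $|\zeta_t|\le B$, where $B\ge1$. Let $0<\lambda\le1$ and $\delta\ge\epsilon$.*

*(i) $\Lambda(\zeta)\lesssim\sum_hJ(\zeta,h)$.*

*(ii) $\displaystyle\Lambda(\zeta)-\lambda D\lesssim\frac{mB^2}{\lambda n\delta^d}+\sum_{h\le2\delta}J(\zeta,h)$.*

*(iii) Suppose that, for each block and each $R\in\mathcal Q_{H(\delta)}$, at most $d$ indices $t$ of the block have $\mathbf X_t\in R$ and $\zeta_t\ne0$. Then (ii) holds without the factor $m$.*

**Proof.** Part (i) follows from Lemma 1 and the expansion
$$f=\theta_1+\sum_{h<1}(\theta_h-\theta_{2h}).\tag{5.3}$$
It implies (ii) and (iii) when $\delta\ge1$. Otherwise, put $H=H(\delta)$ and then round $\delta$ up to a scale. After rounding, $H\ge\delta$, and either $H=1$ or $H\ge\delta\log(3/\delta)$. It suffices to prove the bounds with the sum restricted to $h\le\delta$.

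Let $a$ be $\theta_\delta$ rounded towards zero to a multiple of $\delta$. Then $|a|\le1$ and $|f-a|\le c_0\delta$, where $c_0=1+2\sqrt d$. Since $f-a=(\theta_\delta-a)+\sum_{h<\delta}(\theta_h-\theta_{2h})$, Lemma 1 shows that $f-a$ contributes $\lesssim\sum_{h\le\delta}J(\zeta,h)$ to $\Lambda(\zeta)$.

The contribution of $a$ is split at the time when its value on a cube has been learned. For $Q\in\mathcal Q_\delta$, let $\tau_Q$ be the first $t\in\{1,\dots,n\}$ with $\operatorname{Var}(a(Q)|\mathcal F_t)\le4c_0^2\delta^2$, and let $\tau_Q=n+1$ if there is none. Let $\chi_t$ be the indicator that $t<\tau_Q$ for the cube $Q$ containing $\mathbf X_t$. It is $\mathcal F_t$-measurable.

Put $g(Q)=\{a(Q)-E(a(Q)|\mathcal F_{\tau_Q})\}1_{\{\tau_Q\le n\}}$, so that $Eg(Q)^2\le4c_0^2\delta^2$. The variable $E(a(Q)|\mathcal F_{\tau_Q})1_{\{\tau_Q\le t,\,\mathbf X_t\in Q\}}$ is $\mathcal F_t$-measurable. Hence, by Lemma 1,
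$$\frac1n\sum_tE(1-\chi_t)\zeta_ta(\mathbf X_t)=\frac1n\sum_tE(1-\chi_t)\zeta_tg(\mathbf X_t)\lesssim J(\zeta,\delta).$$

When $\chi_t=1$, the conditional standard deviation of $a(\mathbf X_t)$ exceeds $2c_0\delta$, so that of $f(\mathbf X_t)$ is at least half as large. Let $\mathcal A$ be the set of possible values of the function $a$. For $b\in\mathcal A$ put
$$\Delta_t(b)=\chi_t\{b(\mathbf X_t)-E(a(\mathbf X_t)|\mathcal F_t)\}.$$
For fixed $b$ this is $\mathcal F_t$-measurable and bounded by $2$. Moreover $\sum_tE\Delta_t(a)^2\le4nD$. Thus
$$\sum_tE\chi_t\zeta_ta(\mathbf X_t)-\lambda nD\le E\max_{b\in\mathcal A}\sum_t\big\{\zeta_t\Delta_t(b)-\tfrac\lambda4\Delta_t(b)^2\big\}.\tag{5.4}$$

Fix $b$, and put $W_j=\sum_{I_j}\zeta_t\Delta_t(b)$ and $\eta=\lambda/(4mB^2)$. Then $|\eta W_j|\le\frac12$ and $W_j^2\le mB^2\sum_{I_j}\Delta_t(b)^2$. Since $e^{x-x^2}\le1+x$ for $|x|\le\frac12$,
$$\exp\Big\{\eta W_j-\frac{\eta\lambda}4\sum_{I_j}\Delta_t(b)^2\Big\}\le1+\eta W_j.$$
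Now $W_j$ is $\mathcal F_{(j+1)m}$-measurable and $E(W_j|\mathcal F_{(j-1)m})=0$. So the product of the right sides over even $j$ has mean one, as does the product over odd $j$. By Jensen's inequality, applied to the even and odd blocks separately, the right side of (5.4) is at most $2\eta^{-1}\log|\mathcal A|$.

There are at most $3/\delta$ choices for the value of $a$ on one cube, and at most seven choices on any cube once the value on a neighbor is known. Hence $\log|\mathcal A|\le\log(3/\delta)+\delta^{-d}\log7\lesssim\delta^{-d}$. This proves (ii).

For (iii), split the sum in (5.4) according to the cube $R\in\mathcal Q_H$ containing $\mathbf X_t$, and maximize each part separately. Each $W_j$ now has at most $d$ nonzero terms, so the same argument works with $\eta=\lambda/(4dB^2)$. The logarithm of the number of restrictions of $a$ to $R$ is at most $\log(3/\delta)+(H/\delta)^d\log7$. Its sum over the $H^{-d}$ cubes $R$ is $\lesssim\delta^{-d}$. ∎

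**Proof of the upper bound in Theorem 1.** The class grows as $\nu$ decreases, and $\kappa$ is continuous in $\nu$. So the boundary cases follow from the others.

Let $B$ run over $1,2,4,\dots$. Put $Y_t^B=\tilde Y_t1_{\{B/2<|\tilde Y_t|\le B\}}$ for $B>1$ and $Y_t^1=\tilde Y_t1_{\{|\tilde Y_t|\le1\}}$. Let $\xi_t^B=Y_t^B-E(Y_t^B|\mathcal F_t)$. Then $\xi=\sum_B\xi^B$ is a finite sum of innovation sequences, and
$$|\xi_t^B|\le2B,\qquad E|\xi_t^B|\lesssim B^{1-\nu},\qquad E(\xi_t^B)^2\lesssim B^{2-\nu}.$$
If $\nu=\infty$, only $B=1$ occurs, and all its powers are read as $1$.

Suppose that $|\zeta_t|\le|\xi^B_t|$ for all $t$, and write $\|\zeta\|^2=\max_tE\zeta_t^2$. Each term of $v(\zeta,h)$ is at most $\|\zeta\|^2$. By Assumption 3, a term with $|s-t|\ge d$ is also at most $8B^2h^d$. Therefore
$$J(\zeta,h)\lesssim\frac{h^{1-d/2}\|\zeta\|}{\sqrt n}+F(B,h),\qquad F(B,h)=\sqrt u\,\min\{Bh,\ B^{1-\nu/2}h^{1-d/2}\}.\tag{5.5}$$
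For $d\ge3$ we also have
$$\sum_B\sum_hh^{1-d/2}\|\xi^B\|n^{-1/2}\lesssim\epsilon^{1-d/2}n^{-1/2}\sim n^{-2r}.\tag{5.6}$$
We now prove (5.2) in the three ranges.

*Case 1: $d>\nu$.* Here $d\ge3$. The term of (5.3) at scale $h$ is uniformly $\lesssim h$, so it contributes $\lesssim\min\{J(\xi^B,h),hB^{1-\nu}\}$ to $\Lambda(\xi^B)$. By (5.5) and (5.6),
$$\Lambda(\xi)\lesssim n^{-2r}+\sum_h\sum_B\min\{F(B,h),hB^{1-\nu}\}.$$
For $h\ge u^{1/(2d)}$, use $\sum_BF(B,h)\lesssim\sqrt u\,h^{1-d/\nu}$. For smaller $h$, use
$$\sum_B\min\{\sqrt u\,Bh,\ hB^{1-\nu}\}\lesssim hu^{(1-1/\nu)/2}.$$
Both resulting series in $h$ are geometric and are dominated by their value at $h=u^{1/(2d)}$, which is $u^\kappa$.

*Case 2: $d<4/\nu$.* Here $d=1$ and $\nu<4$, and (5.5) gives $J(\xi^B,h)\lesssim\sqrt{uh}\,B^{1-\nu/2}$. Put $B_*=u^{-1/(\nu+2)}$, so that $uB_*^2=\sqrt u\,B_*^{1-\nu/2}=u^\kappa$. By Lemma 2(i), the terms with $B>B_*$ contribute $\lesssim u^\kappa$ in total.

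For $B\le B_*$, apply Lemma 2(ii) with
$$\delta=(B/B_*)^{(\nu+2)/3}\ge u^{1/3}\ge\epsilon,\qquad\lambda_B=c(B/B_*)^{(4-\nu)/6},$$
where $c$ is a constant small enough that $\sum_{B\le B_*}\lambda_B\le\frac12$. This gives $\Lambda(\xi^B)-\lambda_BD\lesssim u^\kappa(B/B_*)^{(4-\nu)/6}$. Summation yields (5.2).

*Case 3: $4/\nu<d<\nu$.* Put $\delta_*=u^{1/(2d+2+2d/\nu)}\ge\epsilon$ and $B_*=\delta_*^{-d/\nu}$. Then
$$uB_*^2\delta_*^{-d}=\sqrt u\,B_*\delta_*=u^\kappa.$$
Choose $\beta>2/d$ and $\gamma\in(0,1)$ with $\gamma\le d/2$ such that
$$\frac{1+\beta d/\nu}{2d+2+2d/\nu}<r,\qquad1+\beta(1-\gamma)<\frac{\gamma\nu}d.\tag{5.7}$$
The first inequality holds for $\beta$ near $2/d$, because $\nu d>4$. For the second, take $\gamma=\frac12$ and $\beta<\nu-2$ if $d=1$, and take $\gamma$ near $1$ if $d\ge2$. Fix $0<\iota<\min\{1,\beta d-2\}$, and set
$$z=B/B_*,\qquad\delta_B=\delta_*\max(1,z)^\beta,\qquad\lambda_B=c\min(z,1/z)^\iota,$$
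with $c$ a constant small enough that $\sum_B\lambda_B\le\frac14$.

For $z\le1$,
$$\frac{uB^2}{\lambda_B\delta_B^d}\lesssim u^\kappa z^{2-\iota},\qquad\sum_{h\le2\delta_B}F(B,h)\lesssim u^\kappa z.$$
For $z>1$, note that $F(B,h)=\sqrt u\,Bh\min(1,x^{d/2})\le\sqrt u\,Bhx^\gamma$, where $x=\delta_*z^{-\nu/d}/h$. In this range
$$\frac{uB^2}{\lambda_B\delta_B^d}\lesssim u^\kappa z^{2-\beta d+\iota},\qquad\sum_{h\le2\delta_B}\sqrt u\,Bhx^\gamma\lesssim u^\kappa z^{1+\beta(1-\gamma)-\gamma\nu/d}.\tag{5.8}$$
Each of these four bounds has sum $\lesssim u^\kappa$ over its range of $B$. So Lemma 2(ii) and (5.5) show that, for any innovation sequences $\zeta^B$ with $|\zeta^B_t|\le|\xi^B_t|$,
$$\sum_B\Lambda(\zeta^B)-\tfrac14D\lesssim u^\kappa+\sum_BT_B,\qquad T_B=\frac{\|\zeta^B\|}{\sqrt n}\sum_{h\le2\delta_B}h^{1-d/2}.\tag{5.9}$$
If $d\ge3$, take $\zeta^B=\xi^B$. Then (5.2) follows from (5.6).

Suppose now that $d\le2$, and put $H_B=H(\epsilon B^\beta)$. Call $t$ a *return* if its block contains an index $s\le t-d$ with $s\leftrightarrow_{H_B}t$. This event belongs to $\mathcal F_t$, and by Assumption 3 its probability is at most $2(m-1)H_B^d$. Let $\zeta_t^B$ equal $\xi_t^B$ at returns and zero elsewhere, and let $\omega^B=\xi^B-\zeta^B$.

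The sequence $\omega^B$ satisfies the hypothesis of Lemma 2(iii) with $\delta=\epsilon B^\beta$. For $h\le H_B$ and any $t$, at most $3d$ indices $s$ satisfy $|s-t|<m$, $s\leftrightarrow_ht$ and $\omega_s^B\ne0$. Using $2|\omega_s^B\omega_t^B|\le(\omega_s^B)^2+(\omega_t^B)^2$, we get $v(\omega^B,h)\lesssim B^{2-\nu}$. Apply Lemma 2(iii) with weights $\lambda$ proportional to $B^{-\iota}$ and of total $\frac14$. This gives
$$\sum_B\Lambda(\omega^B)-\tfrac14D\lesssim\sum_B\Big\{\frac{B^{2-\beta d+\iota}}{n\epsilon^d}+\frac{B^{1-\nu/2}}{\sqrt n}\sum_{h\le2\epsilon B^\beta}h^{1-d/2}\Big\}\lesssim n^{-2r}.\tag{5.10}$$
In the last step, the inner sum is $\lesssim(\epsilon B^\beta)^{1/2}$ for $d=1$, where $\beta<\nu-2$, and it is $\lesssim\log2B$ for $d=2$.

It remains to bound $\sum_BT_B$. We have $\|\zeta^B\|^2\lesssim\min\{mB^2H_B^d,\ B^{2-\nu}\}$. By the first inequality of (5.7) and $u\ge1/n$, the ratio $\epsilon B_*^\beta/\delta_*$ is at most a negative power of $n$. So for $B\le B_*$ we have $H_B\lesssim\delta_*/\log2n$, and
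$$T_B\lesssim\sqrt u\,BH_B^{d/2}\,\delta_*^{1-d/2}(\log2n)^{d-1}\lesssim\sqrt u\,B\delta_*=u^\kappa z.$$
For $B>B_*$ and $d=1$, the quantity $T_B$ is bounded by a constant times the sum in (5.8), since $\gamma=\frac12$. For $d=2$,
$$\sum_{B>B_*}T_B\lesssim B_*^{1-\nu/2}n^{-1/2}\log2n=u^\kappa m^{-1/2}\log2n.$$
This is at most $u^\kappa$ if $m\ge(\log2n)^2$. Otherwise it is $\lesssim n^{-1/2}=n^{-2r}$, because $\kappa>\frac12$. Now (5.9) and (5.10) give (5.2). ∎

**Proof of the lower bound in Theorem 1.** For $Q\in\mathcal Q_\delta$, let $Q^\circ$ be the concentric cube of side $\delta/2$, and put $\phi_Q(\mathbf x)=\min\{\delta/4,\operatorname{dist}(\mathbf x,\mathbf R^d\setminus Q)\}$. Then $\phi_Q=\delta/4$ on $Q^\circ$, and $\sum_Qe_Q\phi_Q$ satisfies Assumption 1 whenever all $|e_Q|\le1$.

We first recall the standard bound (Stone, 1982)
$$R_q(n,m)\gtrsim n^{-2r},\qquad q=1,2.\tag{5.11}$$
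Take a random sample with $\mathbf X_t$ uniform and $\theta=\sum_{Q\in\mathcal Q_\epsilon}e_Q\phi_Q$, where the $e_Q$ are independent fair signs. Let $Y_t=\pm1$ with conditional mean $\theta(\mathbf X_t)$ if $q=2$, and let $Y_t$ be conditionally $N(\theta(\mathbf X_t),1)$ if $q=1$. Changing one sign moves the law of the data by a Kullback–Leibler divergence $\lesssim n\epsilon^{d+2}\le1$. So, given $\mathbf X_{n+m}\in Q^\circ$, any rule misses $\theta(\mathbf X_{n+m})$ by at least $\epsilon/4$ with probability $\gtrsim1$. The conditional excess risk is $\gtrsim\min\{1,(\hat Y-\theta(\mathbf X_{n+m}))^2\}$, and (5.11) follows.

Next we show that $R_2(n,m)\gtrsim u^\kappa$. Since a rule may ignore the oldest observations, $R_2(n,m)$ is nonincreasing in $n$. We may therefore suppose that $u$ is smaller than any given constant. We shall use the fact that the mean $\bar\sigma$ of $K$ independent fair signs satisfies
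$$E|\bar\sigma|\ge(E\bar\sigma^2)^{3/2}(E\bar\sigma^4)^{-1/2}\ge(3K)^{-1/2}.\tag{5.12}$$

*The construction.* Let $\delta\le\frac12$ be dyadic, and let $Q$ range over the $M=\delta^{-d}/2$ cubes of $\mathcal Q_\delta$ in the left half $\{x_1\le\frac12\}$ of $C$. Let $K$ be a positive integer. Put
$$p=\frac{MKm}{3n},\qquad B=p^{-1/\nu},\qquad s=\frac B{\sqrt K},$$
and suppose that
$$p\le\delta^d,\qquad ps\lesssim\delta\lesssim s.\tag{5.13}$$
Given signs $\sigma=(\sigma_{Qk})$, $1\le k\le K$, let $\bar\sigma_Q=K^{-1}\sum_k\sigma_{Qk}$ and $\theta=a\sum_Q\operatorname{sign}(\bar\sigma_Q)\phi_Q$. The law of the series is a mixture of two stationary laws, with weights $w$ and $1-w$. The small positive constants $a$ and $w$ are chosen below.

For the first law, divide the first $MKm$ residues modulo $3n$ into *runs* of $m$ consecutive residues, labelled by the pairs $(Q,k)$. Let $\Phi$ be a uniform residue, and let the observations be independent given $\Phi$. If $t+\Phi$ lies in the run $(Q,k)$, then $\mathbf X_t$ is uniform on $Q^\circ$ and $Y_t=B\sigma_{Qk}$. If it lies in no run, then $\mathbf X_t$ is uniform on the right half of $C$ and $Y_t=0$.

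For the second law, the $\mathbf X_t$ are independent and uniform on $C$, and $Y_t=\theta(\mathbf X_t)-b(\mathbf X_t)$. Here
$$b=\frac w{1-w}\,2^{d+1}p\,(B\bar\sigma_Q-\theta)\quad\text{on }Q^\circ,$$
and $b=0$ off these cubes.

*Verification of the assumptions.* Under the first law, $\mathbf X_0$ has density $2^{d+1}p\le2$ on each $Q^\circ$, density $2(1-p)$ on the right half, and density zero elsewhere. Hence the choice of $b$ makes $\theta$ the regression function of the mixture.

Given $\Phi$, the density of each $\mathbf X_t$ is at most $(2/\delta)^d$. So, for $j\ge1$, the density of $(\mathbf X_0,\mathbf X_j)$ under the first law is at most $2^{d+1}p(2/\delta)^d\le2^{2d+1}$ when either point is in the left half. It is at most $4$ otherwise. Thus Assumptions 2 and 3 hold for small $w$.

Since $pB\le1$, for small $w$ we have $|Y_t|\le\frac12$ under the second law. For finite $\nu$ and small $w$ it follows that
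$$E(|Y_0|^\nu\mid\mathbf X_0)\le\frac w{1-w}2^{d+1}pB^\nu+2^{-\nu}\le1.$$
For $\nu=\infty$ we have $B=1$. So Assumption 4 holds in either case.

*The excess risk.* Let the $\sigma_{Qk}$ be independent fair signs. Under the first law, suppose that time $n+m$ falls in the run $(Q,k)$. The times $1,\dots,n$ precede it by at least $m$ and at most $3n-m$ steps, so none of them falls in that run. Thus $\sigma_{Qk}$ is independent of the data, and every rule has mean square error at least $B^2$. Outside the runs, $\theta$ has zero loss. By (5.12), the average excess risk under the first law is at least
$$p\Big\{\frac{a\delta B}2E|\bar\sigma_Q|-\frac{a^2\delta^2}{16}\Big\}\gtrsim p\delta s,$$
provided that $a$ is a small enough constant, since $\delta\lesssim s$.

Under the second law the average excess risk is at least $-E\int b^2$. By (5.13),
$$E\int b^2\lesssim w^2p^2(s^2+\delta^2)\lesssim w^2p\delta s.$$
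The gain is thus of order $wp\delta s$ and the loss of order at most $w^2p\delta s$. For a small enough constant $w$ we obtain
$$R_2(n,m)\gtrsim p\delta s.\tag{5.14}$$

*Choice of parameters.* If $d\le4/\nu$, take $\delta=\frac12$ and $K=\lceil u^{-2/(\nu+2)}\rceil$. Then $p\sim u^{\nu/(\nu+2)}$ and $s\sim1$. So (5.13) holds for small $u$, and (5.14) gives $u^\kappa$.

In the other two ranges, take $\delta\ge u^{1/(2d)}$ and $K=\lfloor\delta^{2d}/u\rfloor$. Then
$$\frac{\delta^d}{12}\le p\le\frac{\delta^d}6,\qquad s\sim\sqrt u\,\delta^{-d-d/\nu},\qquad p\delta s\sim\sqrt u\,\delta^{1-d/\nu},$$
and (5.13) reduces to
$$u^{1/(2+2d/\nu)}\lesssim\delta\lesssim u^{1/(2d+2+2d/\nu)}.$$
If $4/\nu\le d\le\nu$, take $\delta\sim u^{1/(2d+2+2d/\nu)}$. If $d\ge\nu$, take $\delta\sim u^{1/(2d)}$, which is allowed because then $d\ge1+d/\nu$. In both cases $\sqrt u\,\delta^{1-d/\nu}\sim u^\kappa$. This completes the proof of Theorem 1. ∎

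The proof of Theorem 2 uses two further lemmas. For dyadic $h$, give the functions that are constant on the cubes of $\mathcal Q_h$ the Hilbert norm
$$\|g\|_h^2=h^d\sum_Qg(Q)^2+h^{d-2}\sum_{\{Q,Q'\}}\{g(Q)-g(Q')\}^2,$$
where the second sum is over pairs of cubes with a common face. Assumption 1 implies $\|\theta_h\|_h^2\le1+d$. Let $G_h$ be the reproducing kernel of this space.

**Lemma 3.** *$G_h\ge0$ and $\int_CG_h(\mathbf x,\mathbf y)\,d\mathbf y=1$. Moreover, $\max G_h$ is $\lesssim1$ for $d=1$, $\lesssim\log(2/h)$ for $d=2$, and $\lesssim h^{2-d}$ for $d\ge3$.*

**Proof.** Let $L$ be the graph Laplacian of the grid of cubes. As a matrix,
$$h^dG_h=(I+h^{-2}L)^{-1}=\int_0^\infty e^{-t}\exp(-th^{-2}L)\,dt.$$
This is a stochastic matrix, which gives the first two assertions.

The eigenfunctions of $L$ are $\prod_i\cos(\pi k_ix_i)$, evaluated at the centers of the cubes, for $k\in\{0,\dots,h^{-1}-1\}^d$. The eigenvalues are $\sum_i4\sin^2(\pi k_ih/2)\ge h^2\|k\|^2$. After normalization in $L^2(C)$, the eigenfunctions are bounded by $2^{d/2}$. Hence $G_h\le2^d\sum_k(1+\|k\|^2)^{-1}$, and the last assertion follows. ∎

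**Lemma 4.** *Let $\sigma$ be a random element of a finite set. Given $\sigma$, let $\theta_\sigma$ satisfy Assumption 1, and let $(\mathbf X_t,S_t)$ be stationary, with $S_t=\pm1$ and with the $\mathbf X_t$ independent and uniform on $C$. Put $b_\sigma(\mathbf x)=E(S_0|\mathbf X_0=\mathbf x,\sigma)$ and*
$$\pi_n=E\big|E(S_{n+m}\mid\mathbf X_1,\dots,\mathbf X_{n+m},S_1,\dots,S_n)\big|.$$
*Then*
$$R_1(n,m)\ge\frac14E\int\theta_\sigma b_\sigma-\frac1{24}E\int b_\sigma^2-\frac{\pi_n}2.$$

**Proof.** Let the $V_t$ be uniform on $[1,2]$ and the $U_t$ uniform on $[-1,1]$, independently of each other and of everything else. With probability $\frac14$, let $Y_t=S_tV_t$ for all $t$. With probability $\frac34$, let $Y_t=\theta_\sigma(\mathbf X_t)-\frac13b_\sigma(\mathbf X_t)+U_t$ for all $t$.

Given $\sigma$ and $\mathbf X_0$, the mean of $\operatorname{sign}(Y_0-\theta_\sigma(\mathbf X_0))$ is $\frac14b_\sigma-\frac34\cdot\frac13b_\sigma=0$. Within distance $\frac14$ of $\theta_\sigma(\mathbf X_0)$, the conditional density lies in $[\frac38,\frac58]$. So $\theta_\sigma$ is the conditional median, and Assumptions 1–3 and 5 hold.

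In the first case, truncating a rule to $[-2,2]$ does not increase its loss. Also $|Y_t-y|\ge V_t-S_ty$, with equality for $|y|\le1$. Hence the average excess risk is at least $E\int\theta_\sigma b_\sigma-2\pi_n$.

In the second case, $E|U_t-y|$ is at least $\frac12$ for all $y$ and equals $(1+y^2)/2$ for $|y|\le1$. Hence the average excess risk is at least $-\frac1{18}E\int b_\sigma^2$. Combining the two cases gives the result. ∎

**Proof of Theorem 2.** *Upper bound.* Put $G=G_\epsilon$ and $\eta=\{n(m+m_n)\}^{-1/2}$. Define recursively
$$\hat Y_t=\eta\sum_{1\le s\le t-m}\zeta_sG(\mathbf X_s,\mathbf X_t),\qquad\zeta_t=\operatorname{sign}(Y_t-\hat Y_t).$$
Then $|Y_t-\hat Y_t|-|Y_t-f(\mathbf X_t)|\le\zeta_t\{f(\mathbf X_t)-\hat Y_t\}$. With $W=\sum_{t=1}^n\zeta_tG(\mathbf X_t,\cdot)$, we have
$$\sum_{t=1}^n\zeta_tf(\mathbf X_t)\le\frac{\|f\|_\epsilon^2}{2\eta}+\frac\eta2\|W\|_\epsilon^2\le\frac{1+d}{2\eta}+\sum_{t=1}^n\zeta_t\hat Y_t+\frac\eta2\sum_{|s-t|<m}G(\mathbf X_s,\mathbf X_t).$$
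By Lemma 3, the terms of the last sum with $|s-t|<d$ are $\lesssim m_n$. By Lemma 3 and Assumption 3, the other terms have mean at most $2$. Therefore
$$\frac1n\sum_{t=1}^nE\big[|Y_t-\hat Y_t|-|Y_t-f(\mathbf X_t)|\big]\lesssim\Big(\frac{m+m_n}n\Big)^{1/2}.\tag{5.15}$$

By Assumption 5, the derivative in $y$ of $E(|Y_0-y|-|Y_0-\theta(\mathbf x)|\mid\mathbf X_0=\mathbf x)$ is at most $4|y-\theta(\mathbf x)|$ in absolute value. So replacing $f$ by $\theta$ in (5.15) adds at most $2d\epsilon^2\lesssim(m_n/n)^{1/2}$.

For each $t\le n$, start the recursion at time $n+m-t+1$ and record its forecast of $Y_{n+m}$. Let $\hat Y$ be the average of these $n$ forecasts. By stationarity and convexity, the excess risk of $\hat Y$ obeys the required bound.

*Lower bound.* Take $K=\lceil3n/m\rceil$ independent fair signs. Repeat each $m$ times, extend the resulting word periodically, and shift it by a uniform phase. Let this be $S_t$, independent of the covariates. As in the proof of Theorem 1, the sign used at time $n+m$ has not been used at times $1,\dots,n$, so $\pi_n=0$. Here $b_\sigma=\bar\sigma$. With $\theta_\sigma=\operatorname{sign}\bar\sigma$, Lemma 4 and (5.12) give
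$$R_1(n,m)\ge\tfrac5{24}E|\bar\sigma|\gtrsim\sqrt u.$$
Together with (5.11), this settles the cases $d=1$ and $d\ge3$.

For $d=2$ it remains to prove that $R_1(n,m)\gtrsim(n^{-1}\log n)^{1/2}$ for large $n$. Take a dyadic $\delta\sim n^{-1/8}$ and $K=\lceil8n\delta^2\rceil$. Give each $Q\in\mathcal Q_\delta$ a cyclic list of $K$ independent fair signs, and a pointer into that list. Let the $\mathbf X_t$ be independent and uniform. When $\mathbf X_t\in Q$, let $S_t$ be the sign at the pointer of $Q$, and advance that pointer by one place.

Let the vector of pointers at time $0$ be uniform and independent of the signs and of the whole covariate sequence. It then has the same property at every time. So the series is stationary given the signs, and $b_\sigma=\bar\sigma_Q$ on $Q$. In particular $E\int b_\sigma^2=1/K\sim n^{-3/4}$.

The sign used at time $n+m$ is new unless the cube of $\mathbf X_{n+m}$ has been visited at least $K$ times during $1,\dots,n+m-1$. Hence $\pi_n\le(2en\delta^2/K)^K\le(e/4)^K$.

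Choose $\theta_\sigma$ to maximize $\int\theta b_\sigma$ subject to Assumption 1. The $\bar\sigma_Q$ are independent and symmetric. With $e_Q$ denoting independent fair signs, Jensen's inequality, (5.12) and Lemma A of the Appendix give
$$E\int\theta_\sigma b_\sigma\ge\frac{\delta^2}{\sqrt{3K}}\,E\sup_\theta\sum_Qe_Q\theta_\delta(Q)\gtrsim\frac{\delta\sqrt{\log(1/\delta)}}{\sqrt K}\sim\Big(\frac{\log n}n\Big)^{1/2}.$$
Lemma 4 completes the proof. ∎

**Proof of Theorem 3.** When $m=1$, the proofs of the upper bounds do not use Assumption 3, since the sums over $|s-t|<m$ contain only diagonal terms and there are no returns. Apply these bounds to the subseries observed at the times $n+m-jm$, $0\le j\le\lfloor n/m\rfloor$. This gives the upper bound.

Conversely, take any series satisfying the assumptions, repeat each observation $m$ times, and shift by an independent uniform phase. The new series is stationary and has the same law of $(\mathbf X_0,Y_0)$. Given the phase, a rule for it is a one-step rule for the original series based on at most $\lfloor n/m\rfloor+2$ past observations. By convexity, averaging these one-step rules over the phase does not increase the risk. Hence $R'_q(n,m)\ge R_q(\lfloor n/m\rfloor+2,1)$. By Theorems 1 and 2, the right side has the same order as $R_q(\lfloor n/m\rfloor,1)$. ∎

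**Proof of Theorem 4.** Put $\ell=\lceil2n/3\rceil$. Let $S_t$ alternate between $\ell$ values $+1$ and $\ell$ values $-1$, with a uniform phase. Independently, let the $\mathbf X_t$ be independent and uniform on $C$, and let the $U_t$ be independent and uniform on $[-\frac12,\frac12]$. Put $Y_t=S_t/4+U_t$. Then $Y_0$ is symmetric, is independent of $\mathbf X_0$, is bounded by $\frac34$, and has density $1$ on $(-\frac14,\frac14)$. So Assumptions 1–5 hold with $\theta=0$.

Put $\bar S=n^{-1}\sum_{t=1}^nS_t$, and note that $|\bar S|\le\frac13+o(1)$. Given the phase and $\mathbf X_{n+m}$, the indices $1,\dots,n$ enter the estimator independently, with a common probability $\gtrsim\min(1,\delta_n^d)$. The average of the conditional distribution functions of $Y_1,\dots,Y_n$ has mean $\bar S/4$, and equals $\frac12+y-\bar S/4$ for $|y|\le\frac14$. By Chebyshev's inequality, both estimators therefore equal $\bar S/4+o(1)$ in probability. Both are bounded.

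The correlation of $S_t$ at lag $j$ is $1-2j/\ell$ for $0\le j\le\ell$ and $2j/\ell-3$ for $\ell\le j\le2\ell$. Hence $ES_{n+m}\bar S\to-\frac16$. The excess squared error is at least
$$-2E\,Y_{n+m}\hat\theta_n(\mathbf X_{n+m})=-\tfrac18ES_{n+m}\bar S+o(1).$$
Since $E(\operatorname{sign}Y_t|S_t)=S_t/2$, the excess absolute error is at least
$$-E\operatorname{sign}(Y_{n+m})\hat\theta_n(\mathbf X_{n+m})=-\tfrac18ES_{n+m}\bar S+o(1).$$
Both bounds tend to $1/48$. ∎

## APPENDIX

Let $d=2$, let $\delta$ be dyadic, and put $M=\delta^{-2}$. For a vector $z$ indexed by $\mathcal Q_\delta$, set $\|z\|_*=\sup_\theta\sum_Qz_Q\theta_\delta(Q)$, where the supremum is over the functions satisfying Assumption 1. The following is a lattice form of the theorem of Ajtai, Komlós and Tusnády (1984), and we deduce it from that theorem.

**Lemma A.** *If $e=(e_Q)$ consists of independent fair signs, then $E\|e\|_*\gtrsim(M\log M)^{1/2}$ for all sufficiently large $M$.*

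**Proof.** Let $U_1,\dots,U_M,U_1',\dots,U_M'$ be independent and uniform on the unit square. The theorem cited states that the minimum of $\sum_i\|U_i-U'_{\pi(i)}\|$ over permutations $\pi$ lies between two positive constant multiples of $(M\log M)^{1/2}$, with probability tending to one.

By Kantorovich duality, this minimum is the supremum of $\sum_i\{\theta(U_i)-\theta(U_i')\}$ over functions with Lipschitz constant one. We may require $\theta$ to vanish at the center of the square, and then Assumption 1 holds. Let $Z_Q=\sum_ie_i'1_{\{U_i\in Q\}}$, where the $e_i'$ are further independent fair signs. Symmetrization and the bound $|\theta-\theta_\delta|\le\sqrt2\,\delta$ give
$$(M\log M)^{1/2}\lesssim E\|Z\|_*+\sqrt M.\tag{A.1}$$

The law of $Z$ is invariant under changes of sign of its coordinates. Also $EZ_Q^4\le3EN_Q^2\le6$, where $N_Q$ is the number of points $U_i$ in $Q$. For $\tau>0$ write $Z=Z'+Z''$, with $Z_Q'=Z_Q1_{\{|Z_Q|\le\tau\}}$. Conditioning on the $|Z_Q|$ and using convexity, we get $E\|Z'\|_*\le\tau E\|e\|_*$.

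The coordinates of $Z''$ are orthogonal and have second moments at most $6/\tau^2$. Since $\|\theta_\delta\|_\delta^2\le3$, Lemma 3 gives
$$E\|Z''\|_*\le\Big\{3\sum_QG_\delta(Q,Q)\,E(Z_Q'')^2\Big\}^{1/2}\lesssim\tau^{-1}(M\log M)^{1/2}.$$
Taking $\tau$ to be a large constant and using (A.1) proves the lemma. ∎
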